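\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\BA}{\mathbf A}
\newcommand{\BK}{\mathbf K}
\newcommand{\BL}{\mathbf L}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}[2]{\langle #1\,|\,#2\rangle}
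\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}

\title{Sharp error bounds for steering linear mean-field systems with finitely many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an exactly controllable linear mean-field stochastic differential equation in $\R^n$, with constant coefficients, scalar noise and deterministic endpoints. We study the least mean-square terminal error of controls that have energy at most $R$ and observe the noise at only $N$ times, each chosen at the preceding one. The error is governed by an integer $\kappa\in[0,n/2]$, which is computed by linear algebra. If $\kappa\ge1$, the error is at least $c/(N\ell_\kappa(R))$, where $\ell_\kappa$ is the $\kappa$-fold iterated logarithm. This is the exact order when $N$ and $R$ are large and $R$ is at most polynomial in $N$. If $\kappa=0$, the error is $O(N^{-2})$ at bounded energy. Every value of $\kappa$ occurs, and the energy needed for a prescribed accuracy can be a tower of $\lfloor n/2\rfloor$ exponentials. Without mean-field terms there is no such obstruction: at bounded energy, the error decays faster than every power of $N$. For $\kappa\ge1$, conditioning the minimal norm control of An, Gao and Wang on a uniform grid attains the optimal order in $N$.
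\end{abstract}

\noindent{\bf Keywords:} mean-field control system, minimal norm control, sampled control, lower bound

\medskip
\noindent{\bf AMS 2020 subject classification:} 60H10, 93B05, 93C57, 93E20

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion, and consider the mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{sys}
\begin{aligned}
\mathrm dx&=\big\{Ax+\bar A\E[x]+Bu+\bar B\E[u]\big\}\rd t\\
&\quad+\big\{Cx+\bar C\E[x]+Du+\bar D\E[u]\big\}\rd W(t),\qquad t\in[0,T],
\end{aligned}
\end{equation}
with $x(0)=x_0$ and constant matrices $A,\bar A,C,\bar C\in\R^{n\times n}$ and $B,\bar B,D,\bar D\in\R^{n\times m}$. The following assumption is in force throughout the paper.

\medskip
\noindent{\bf (H)} System \eqref{sys} is exactly controllable on $[0,T]$, and the initial state $x_0$ and the target $x_T$ are deterministic.
\medskip

Exact controllability means that every deterministic initial state can be steered to every square-integrable $\cF_T$-measurable target by an adapted square-integrable control. Such a control may use the noise at every instant. We call a control \emph{$N$-sampled} if it learns the past of $W$ at only $N$ times, each of which is chosen at the preceding one; see Definition \ref{def:sampled}. Between observations it may be any square-integrable function of time.

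\medskip
\noindent{\bf Problem (SP).} Determine the order of
\[
\cE(N,R)=\inf\Big\{\E|x(T)-x_T|^2\ \Big|\ u\text{ is $N$-sampled},\ \E\int_0^T|u|^2\rd t\le R\Big\}.
\]

The theory of exact controllability for stochastic differential equations goes back to Peng \cite{Peng}. Minimal norm controls were studied in \cite{WZ}, and L\"u and Wang \cite{LW} recently classified exact, null and approximate controllability for constant coefficients. For MF-SDEs, rank conditions on $D$ and $D+\bar D$ appear in \cite{Goreac,GLZ}, and Gramian and Kalman criteria in \cite{Yu}. Sun, Yuan and Zuo \cite{SYZ} obtained Hautus criteria. They also showed that an MF-SDE can be exactly controllable although its centered dynamics is not, a fact on which our lower bound rests.

An, Gao and Wang \cite{AGW} proved that terminal controllability is equivalent to $\Rank D=\Rank(D+\bar D)=n$. They expressed the minimal norm control $u^*$ through two Riccati equations, and showed that $u^*$ can be random even for deterministic endpoints. They propose their formula as a basis for numerical methods \cite[Remark 4.13]{AGW}. A causal scheme with $N$ time steps produces an $N$-sampled control, so Problem (SP) asks how accurate any such scheme can be.

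The closest lower bounds that we know concern discrete hedging, where a given stochastic integral is approximated with $N$ rebalancing dates. In nondegenerate cases the mean-square error cannot be of smaller order than $1/N$; see Geiss \cite{Geiss} and, for general stopping times, Fukasawa \cite{Fukasawa}. Those bounds do not apply to Problem (SP). Here the target is deterministic, the controller chooses the integrand, and the drift can repair earlier errors. In fact, if (H) holds and \eqref{sys} has no mean-field terms, then $\cE(N,R)$ decays faster than every power of $N$ for large fixed $R$; see Theorem \ref{thm:upper}.

With mean-field terms this can fail. Put
\[
\ell_0(R)=R,\qquad \ell_{j+1}(R)=\ln\big(\e+\ell_j(R)\big).
\]
In Definition \ref{def:index} we attach to the system and its endpoints an integer $\kappa\in[0,n/2]$. Our first main result, Theorem \ref{thm:lower}, states that if $\kappa\ge1$, then
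\begin{equation}\label{intro}
\cE(N,R)\ge\frac{c}{N\,\ell_\kappa(R)}\qquad\text{for all }N\ge1,\ R\ge0.
\end{equation}
Our second main result, Theorem \ref{thm:upper}, gives the reverse inequality, with another constant, for $N\ge N_0$ and $R_0\le R\le N^q$, where $q$ is any fixed exponent. It also gives $\cE(N,R_0)=O(N^{-2})$ when $\kappa=0$. Thus, at large fixed energy, the error has order $1/N$ if and only if $\kappa\ge1$.

Example \ref{ex:tower} realizes every $\kappa$ between $1$ and $\lfloor n/2\rfloor$, and there \eqref{intro} is sharp with no upper restriction on $R$. For that system, when $N\ge N_0$ and $N\eps^2$ is small, the energy needed for a mean-square error $\eps^2$ is
\[
\underbrace{\exp\circ\cdots\circ\exp}_{\kappa\text{ times}}\Big(\frac{\Theta(1)}{N\eps^2}\Big),
\]
whereas $u^*$ reaches the target exactly with finite energy.

The proofs follow three steps.
\begin{enumerate}
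\item[(i)] Fluctuations of the state can be removed only if they lie in a certain subspace $V$. Between observations, the term $Cx\rd W$ can carry unobserved fluctuations out of $V$, and the resulting error cannot be repaired.
\item[(ii)] The controller can reduce this loss by a factor $\lambda$ by acting just before each observation. Doing so multiplies the variance inside $V$ by a factor exponential in $\lambda$.
\item[(iii)] Removing that variance may require a new action of the same kind. The index $\kappa$ counts the rounds that cannot be avoided.
\end{enumerate}

Section \ref{sec:prelim} defines sampled controls and the index. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} constructs matching controls, applies the bounds to $u^*$, and gives two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\mathbb F=\{\cF_t\}$ be the augmented filtration of $W$. We write $|\cdot|$ for Euclidean and operator norms. For a process $f$, we set $\|f\|^2=\E\int|f|^2\rd t$, integrating over the interval on which $f$ is defined, and $L^2_{\mathbb F}$ denotes the progressively measurable processes with $\|f\|<\infty$. As in \cite{AGW}, $\bar\xi=\E[\xi]$ and $\wt\xi=\xi-\bar\xi$ for random $\xi$, while $\wh A=A+\bar A$, and likewise for $B,C,D$. We call $\xi$ \emph{centered} if $\bar\xi=0$.

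For a subspace $S\subseteq\R^n$, let $Q_S$ be the orthogonal projection onto $S^\perp$, and let $\inv MS$ be the smallest $M$-invariant subspace containing $S$. Two elementary facts will be used repeatedly. If $MS\subseteq S$, then $Q_SM=Q_SMQ_S$. If a matrix $M$ vanishes on $\Ker H_1\cap\Ker H_2$, then $M=M_1H_1+M_2H_2$ for some matrices $M_1,M_2$.

The positive constants $c,\cC$ may change from line to line. They depend on the coefficients, on $T,x_0,x_T$, and on the auxiliary matrices, subspaces or length $\sigma$ fixed in a statement. They never depend on $N$, $R$, the control, the observation times, or the parameters $\lambda,\mu$ below.

For $j\ge1$, the function $\ell_j$ is increasing, $\ell_j\ge1$, and $\ell_j(a)=o(a)$ as $a\to\infty$. Induction on $j$ gives
\begin{equation}\label{ell}
\max\{\ell_j(a+b),\,\ell_j(ab)\}\le\ell_j(a)+\ell_j(b),\qquad a,b\ge0.
\end{equation}

\subsection{Sampled controls and the backward form}

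\begin{definition}\label{def:sampled}
An \emph{$N$-schedule} is a sequence of stopping times $0=\tau_0\le\dots\le\tau_N=T$ such that each $\tau_{i+1}$ is $\cF_{\tau_i}$-measurable. A process $u\in L^2_{\mathbb F}$ is \emph{sampled} along it if, on each $[\tau_i,\tau_{i+1})$, it agrees with a $\mathcal B([0,T])\otimes\cF_{\tau_i}$-measurable function. It is \emph{$N$-sampled} if it is sampled along some $N$-schedule. We write
\[
\theta(t)=\tau_{i+1}-t,\qquad t\in[\tau_i,\tau_{i+1}).
\]
\end{definition}

By \cite[Theorem 3.2]{AGW}, (H) implies $\Rank D=\Rank\wh D=n$. We recall the change of variables of \cite[Section 4.1]{AGW}, which follows \cite{Peng,Yu}. Let $D^\dagger=D^\top(DD^\top)^{-1}$, let the columns of $U$ be an orthonormal basis of $\Ker D$, and set
\[
\BK=BD^\dagger,\qquad \BL=BU,\qquad \BA=A-\BK C.
\]
Define $\wh D^\dagger,\wh U,\wh\BK,\wh\BL,\wh\BA$ in the same way from $\wh A,\wh B,\wh C,\wh D$. Let $z$ be the diffusion coefficient in \eqref{sys}, and let $v=U^\top\wt u+\wh U^\top\bar u$. Then
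\begin{equation}\label{back}
\mathrm d\wt x=(\BA\wt x+\BK\wt z+\BL\wt v)\rd t+z\rd W,\qquad
\mathrm d\bar x=(\wh\BA\bar x+\wh\BK\bar z+\wh\BL\bar v)\rd t.
\end{equation}
Conversely, if $(x,z,v)$ satisfies \eqref{back}, then $x$ solves \eqref{sys} with
\begin{equation}\label{recover}
u=D^\dagger(\wt z-C\wt x)+U\wt v+\wh D^\dagger(\bar z-\wh C\bar x)+\wh U\bar v.
\end{equation}

Let $V$ be the smallest subspace that contains $\Ran\BL$ and is invariant under $\BA$ and $\BK$. We use the Kalman criterion of \cite{Yu} in the form of \cite[Theorem 2.11]{SYZ}. It states that \eqref{back}, and hence \eqref{sys} under the rank condition, is exactly controllable on $[0,T]$ if and only if
\begin{equation}\label{kalman}
\inv{\wh\BA}{\Ran\wh\BL+\wh\BK V}=\R^n.
\end{equation}
Without mean-field terms, \eqref{kalman} says that $V=\R^n$.

\subsection{The index}

For a subspace $Y\subseteq\R^n$, let $\cG(Y)$ be the smallest subspace $G$ such that
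\[
\Ran\BL+\BA G+\BK(G\cap Y)\subseteq G.
\]
It is obtained by iterating the left-hand side at most $n$ times from $G=\{0\}$. Related subspace iterations are used for approximate controllability in \cite{BQT,LW}. The map $\cG$ is increasing, and $\cG(\R^n)=V$. Set
\[
\wh\cG(Y)=\inv{\wh\BA}{\Ran\wh\BL+\wh\BK(\cG(Y)\cap Y)}.
\]

\begin{definition}\label{def:index}
Let $\Lambda=\{y\in V\mid Cy\in V\}$, and define
\[
G_0=\{0\},\qquad Y_j=G_j+\Lambda,\qquad G_{j+1}=\cG(Y_j),\qquad j\ge0.
\]
With $p=x_0-\e^{-T\wh\BA}x_T$, the \emph{index} is $\kappa=\min\{j\ge0\mid p\in\wh\cG(Y_j)\}$.
\end{definition}

\begin{lemma}\label{lem:index}
The spaces $G_j$ increase and are eventually equal to $V$. Moreover,
\[
\kappa\le\dim V-\dim\Lambda\le\min\{\dim V,\,n-\dim V\}\le n/2.
\]
\end{lemma}

\begin{proof}
Since $\cG$ is increasing, induction gives $G_j\subseteq G_{j+1}\subseteq V$. Hence $Y_{j+1}=Y_j$ for some $j$. For any such $j$ we have $G_{j+1}\subseteq Y_j$, so $G_{j+1}$ is $\BK$-invariant and equals $V$. Then $\wh\cG(Y_j)=\R^n$ by \eqref{kalman}, and $\kappa\le j$. It follows that
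\[
\Lambda=Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_\kappa\subseteq V.
\]
Finally, $\dim V-\dim\Lambda$ is the rank of the map $Q_VC:V\to V^\perp$.
\end{proof}

\begin{remark}\label{rem:zero}
The deterministic pair $x^0(t)=\e^{(t-T)\wh\BA}x_T$, $u^0=-\wh D^\dagger\wh Cx^0$ solves \eqref{sys} with zero diffusion. Subtracting it replaces the endpoints $(x_0,x_T)$ by $(p,0)$. This preserves the class of sampled controls, the terminal error and the index. In either direction, an energy bound $R$ becomes at most $2R+2\|u^0\|^2$. By \eqref{ell}, we may therefore assume that $x_0=p$ and $x_T=0$ when proving Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{remark}

\section{A lower bound for the terminal error}\label{sec:lower}

In the three lemmas of this section, $x$ is the state of \eqref{sys} starting from $p$, the process $z$ is its diffusion coefficient, and
\[
\eps^2=\E|x(T)|^2,\qquad I(Y)=\E\Big[\Big(\int_0^T|Q_Yz|\rd t\Big)^2\Big].
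\]
The first lemma holds for all controls. It is essential that $I(Y)$ involves only the $L^1$ norm in time.

\begin{lemma}\label{lem:quot}
Let $Y$ be a subspace. For every $u\in L^2_{\mathbb F}$,
\begin{equation}\label{quot}
\|Q_{\cG(Y)}z\|^2+|Q_{\wh\cG(Y)}p|^2\le\cC\big(\eps^2+I(Y)\big).
\end{equation}
In particular, $\|Q_Vz\|^2\le\cC\eps^2$.
\end{lemma}

\begin{proof}
Write $Q=Q_{\cG(Y)}$. Then $Q\BL=0$ and $Q\BA=Q\BA Q$. Since $Q\BK$ vanishes on $\cG(Y)\cap Y$, we have $Q\BK=M_1Q+M_2Q_Y$. Set
\[
F(t)=\int_0^tM_2Q_Y\wt z\rd s,\qquad \xi=Q\wt x-F.
\]
Then $\sup_t\E|F(t)|^2\le\cC I(Y)$, and \eqref{back} gives
\[
\mathrm d\xi=\big[Q\BA(\xi+F)+M_1Q\wt z\big]\rd t+Qz\rd W.
\]
By It\^o's formula, Young's inequality and $\E|Q\wt z|^2\le\E|Qz|^2$,
\[
\E|\xi(t)|^2+\frac12\E\int_t^T|Qz|^2\rd s
\le\E|\xi(T)|^2+\cC\,\E\int_t^T\big(|\xi|^2+|F|^2\big)\rd s.
\]
Since $\E|\xi(T)|^2\le\cC(\eps^2+I(Y))$, Gronwall's inequality bounds the first term in \eqref{quot}.

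Next write $\wh Q=Q_{\wh\cG(Y)}$. The space $\wh\cG(Y)$ is $\wh\BA$-invariant and contains $\Ran\wh\BL$, so the mean equation gives
\[
\wh Qp=\wh Q\e^{-T\wh\BA}\bar x(T)-\int_0^T\wh Q\e^{-t\wh\BA}\,\wh Q\wh\BK\bar z\rd t.
\]
As $\wh Q\wh\BK$ vanishes on $\cG(Y)\cap Y$, we have $|\wh Q\wh\BK\bar z|\le\cC\,\E[|Qz|+|Q_Yz|]$. This bounds the second term. The last assertion is the case $Y=\R^n$.
\end{proof}

The next lemma is where sampling is used. Its first step is the orthogonality argument familiar from discrete hedging; compare \cite{Geiss}.

\begin{lemma}\label{lem:leak}
There is a constant $\cC_0\ge1$ such that every control sampled along a schedule satisfies
\[
\E\int_0^T\theta\,|Q_\Lambda z|^2\rd t\le\cC_0\,\eps^2.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Fix $i$ and a time $t$ with $\E|z(t)|^2<\infty$. The event $\Omega_i=\{\tau_i\le t<\tau_{i+1}\}$ belongs to $\cF_{\tau_i}$. On this event, \eqref{sys} gives
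\[
x(t)=\e^{(t-\tau_i)A}x(\tau_i)+\int_{\tau_i}^t\e^{(t-s)A}(\bar A\bar x+Bu+\bar B\bar u)\rd s+\rho_i,
\]
where $\rho_i=\int_0^t\mathbf 1_{\{s>\tau_i\}}\e^{(t-s)A}z(s)\rd W(s)$. Since $u$ is sampled, $\mathbf 1_{\Omega_i}(z(t)-C\rho_i)$ is $\cF_{\tau_i}$-measurable. Optional sampling gives $\E[\rho_i\mid\cF_{\tau_i}]=0$. Hence, by orthogonality and the conditional It\^o isometry,
\begin{equation}\label{orth}
\begin{aligned}
\E\big[\mathbf 1_{\Omega_i}|Q_Vz(t)|^2\big]&\ge\E\big[\mathbf 1_{\Omega_i}|Q_VC\rho_i|^2\big]\\
&=\E\Big[\mathbf 1_{\Omega_i}\int_{\tau_i}^t|Q_VC\e^{(t-s)A}z(s)|^2\rd s\Big].
\end{aligned}
\end{equation}
Sum over $i$ and integrate in $t$. Fubini's theorem and Lemma \ref{lem:quot} yield
\begin{equation}\label{leak1}
\E\int_0^T\!\!\int_0^{\theta(s)}|Q_VC\e^{rA}z(s)|^2\rd r\rd s\le\|Q_Vz\|^2\le\cC\eps^2.
\end{equation}

{\bf Step 2.} We claim that
\begin{equation}\label{ode}
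\int_0^\vartheta|Q_VC\e^{rA}y|^2\rd r\ge c\,\vartheta\,|Q_VCy|^2,\qquad \vartheta\in[0,T],\ y\in\R^n.
\end{equation}
Let $\chi_\vartheta$ be the characteristic polynomial of $\vartheta A$. Each component $\phi$ of $s\mapsto Q_VC\e^{s\vartheta A}y$ solves $\chi_\vartheta(\mathrm d/\mathrm ds)\phi=0$. On the solutions of this equation, $\int_0^1\phi^2\rd s$ is a positive definite quadratic form in $(\phi(0),\dots,\phi^{(n-1)}(0))$. This form depends continuously on $\vartheta\in[0,T]$. By compactness it is at least $c\,\phi(0)^2$, and the substitution $r=s\vartheta$ proves \eqref{ode}.

By \eqref{leak1} and \eqref{ode}, $\E\int_0^T\theta|Q_VCz|^2\rd t\le\cC\eps^2$. Since $\Lambda=\Ker Q_V\cap\Ker(Q_VC)$, we have $|Q_\Lambda z|\le\cC(|Q_Vz|+|Q_VCz|)$. The lemma follows from $\theta\le T$ and $\|Q_Vz\|^2\le\cC\eps^2$.
\end{proof}

The weight $\theta$ fails to control the $L^1$ norm only by a logarithm, as in the Brezis--Gallou\"et inequality \cite{BG}.

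\begin{lemma}\label{lem:log}
Fix an $N$-schedule. If $f\in L^2_{\mathbb F}$ and $\eta>0$ satisfy $N\,\E\int_0^T\theta|f|^2\rd t\le\eta$, then
\[
\E\Big[\Big(\int_0^T|f|\rd t\Big)^2\Big]\le2\eta\ln\Big(1+\frac{T\|f\|^2}{\eta}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\|f\|>0$. Put $\delta=\eta/(N\|f\|^2)$, so that $\E\int_0^T(\theta+\delta)|f|^2\rd t\le2\eta/N$. By concavity, almost surely,
\[
\int_0^T\frac{\mathrm dt}{\theta+\delta}=\sum_{i=0}^{N-1}\ln\Big(1+\frac{\tau_{i+1}-\tau_i}{\delta}\Big)\le N\ln\Big(1+\frac T{N\delta}\Big).
\]
Apply the Cauchy--Schwarz inequality in $t$ and take expectations.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that {\rm(H)} holds and $\kappa\ge1$. Then there is $c>0$ such that
\[
\cE(N,R)\ge\frac{c}{N\,\ell_\kappa(R)}\qquad\text{for all }N\ge1,\ R\ge0.
\]
\end{theorem}

\begin{proof}
By Remark \ref{rem:zero}, take $x_0=p$ and $x_T=0$. Let $u$ be $N$-sampled with $\|u\|^2\le R$. Fix any $\eta>\cC_0N\eps^2$, and note that $\eta>\eps^2$. Set
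\[
a_j=\frac{I(Y_j)}{\eta},\qquad b_j=\frac{\|Q_{G_j}z\|^2}{\eta}.
\]
The standard stability estimate for \eqref{sys} gives $b_0=\|z\|^2/\eta\le\cC(1+R)/\eta$.

Since $Y_j$ contains both $\Lambda$ and $G_j$, we have $|Q_{Y_j}z|\le\min\{|Q_\Lambda z|,|Q_{G_j}z|\}$. By Lemma \ref{lem:leak}, we may apply Lemma \ref{lem:log} to $f=Q_{Y_j}z$. This gives the first inequality below, and Lemma \ref{lem:quot} with $Y=Y_j$ gives the second:
\[
a_j\le2\ln(1+Tb_j),\qquad b_{j+1}\le\cC(1+a_j).
\]
By induction and \eqref{ell},
\[
a_j\le\cC\,\ell_{j+1}\big((1+R)/\eta\big),\qquad 0\le j\le\kappa-1.
\]

By the definition of $\kappa$, we have $p\notin\wh\cG(Y_{\kappa-1})$. So the second term of \eqref{quot} is a positive constant when $Y=Y_{\kappa-1}$. Therefore
\[
\frac1\eta\le\cC(1+a_{\kappa-1})\le\cC\ell_\kappa(R)+\cC\ell_\kappa(1/\eta).
\]
Since $\ell_\kappa(a)=o(a)$, the last term is at most $1/(2\eta)$ plus a constant. Hence $\eta\ge c/\ell_\kappa(R)$. Letting $\eta\downarrow\cC_0N\eps^2$ finishes the proof.
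\end{proof}

\section{Construction of sampled controls}\label{sec:upper}

All constructions use the uniform schedule $t_i=ih$, where $h=T/N$. A \emph{cell} is an interval $[t_i,t_{i+1})$, and a \emph{grid interval} is an interval $[a,b]$ whose endpoints are among the $t_i$.

\subsection{Realization of a plan}

A \emph{plan} on a grid interval $[a,b]$ is a pair $(Z,w)$ of sampled processes with values in $\R^n\times\R^{m-n}$. Given a square-integrable $\cF_a$-measurable $\xi$, the \emph{planned state} $X$ is the solution of \eqref{back} with $(z,v)=(Z,w)$ and $X(a)=\xi$. Put
\[
\cL(Z)=\E\int_a^b\theta\,|Q_VCZ|^2\rd t.
\]
The control \eqref{recover} associated with a plan need not be sampled, because it contains $C\wt X(t)$. The following lemma provides a sampled substitute.

\begin{lemma}\label{lem:real}
For every plan and every $\xi$ as above, there is a sampled control $u$ on $[a,b]$ with the following property. If $x$ is its state from $x(a)=\xi$, then $\Delta=x(b)-X(b)$ is centered, and
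\begin{align}
\|u\|^2&\le\cC\big(\E|\xi|^2+\|Z\|^2+\|w\|^2\big),\label{real1}\\
\E|\Delta|^2&\le\cC\,\E\int_a^b\theta|Z|^2\rd t\le\cC h\|Z\|^2,\label{real2}\\
\E|Q_V\Delta|^2&\le\cC\big(\cL(Z)+h^2\|Z\|^2\big).\label{real3}
\end{align}
\end{lemma}

\begin{proof}
On each cell, let $\rho$ solve
\[
\mathrm d\rho=A\rho\rd t+(Z+C\rho)\rd W,\qquad\rho(t_i)=0.
\]
Then $\rho$ is centered. Let $x$ solve \eqref{back} with $z=Z+C\rho$, $v=w$ and $x(a)=\xi$, and define $u$ by \eqref{recover}. Since $A=\BA+\BK C$, on each cell we have
\[
\mathrm d(\wt x-\rho)=\big[\BA(\wt x-\rho)+\BK\wt Z+\BL\wt w\big]\rd t.
\]
Thus $\wt x-\rho$ is sampled. So is $u$, because $\wt z-C\wt x=\wt Z-C(\wt x-\rho)$.

Gronwall's inequality gives $\E|\rho(t)|^2\le\cC\,\E\int_{t_i}^t|Z|^2\rd s$ on each cell. Hence
\begin{equation}\label{rho}
\|\rho\|^2\le\cC\,\E\int_a^b\theta|Z|^2\rd t\le\cC h\|Z\|^2,
\end{equation}
and \eqref{real1} follows. From $\rho(t)=\int_{t_i}^t\e^{(t-s)A}(Z+C\rho)\rd W$ and $|\e^{(t-s)A}-I|\le\cC h$, we also obtain
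\begin{equation}\label{rho2}
\|Q_VC\rho\|^2\le\cC\,\E\int_a^b\theta\big(|Q_VCZ|^2+h^2|Z|^2+|\rho|^2\big)\rd t\le\cC\big(\cL(Z)+h^2\|Z\|^2\big).
\end{equation}

Since $\bar z=\bar Z$, the difference $y=x-X$ is centered, and
\[
\mathrm dy=(\BA y+\BK C\rho)\rd t+C\rho\rd W,\qquad y(a)=0.
\]
So \eqref{rho} implies \eqref{real2}. As $V$ is invariant under $\BA$ and $\BK$, the process $Q_Vy$ solves a linear equation whose only input is $Q_VC\rho$. Hence \eqref{rho2} implies \eqref{real3}.
\end{proof}

\subsection{Weighted steering}

We use the time profiles that give equality in the Cauchy--Schwarz step of Lemma \ref{lem:log}. Set $\omega_0\equiv1$ and
\[
\omega_\mu(t)=\frac1\mu\Big(\frac{\theta(t)}h+\frac1{\e^\mu-1}\Big)^{-1},\qquad\mu\ge1.
\]
Direct integration shows that $\omega_\mu$ has mean one on every cell, and that
\begin{equation}\label{weights}
\int_0^T\omega_\mu^2\rd t\le T\e^\mu,\qquad\text{and, for }\mu\ge1,\quad\int_0^T\theta\,\omega_\mu^2\rd t\le\frac{Th}\mu.
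\end{equation}

\begin{lemma}\label{lem:gram}
Fix $M\in\R^{n\times n}$, a matrix $H$ with $n$ rows, and $\sigma>0$. There is $h_0>0$ with the following property. If $h\le h_0$, if $[a,b]$ is a grid interval of length at least $\sigma$, and if $\mu\in\{0\}\cup[1,\infty)$, then there is a deterministic matrix function $F$ such that $|F|\le\cC\omega_\mu$ and
\[
y+\int_a^b\e^{(a-t)M}HF(t)y\rd t=0\qquad\text{for all }y\in\inv M{\Ran H}.
\]
\end{lemma}

\begin{proof}
Let $S=\inv M{\Ran H}$, $\Psi(t)=\e^{(a-t)M}H$ and $\Gamma_\mu=\int_a^b\omega_\mu\Psi\Psi^\top\rd t$. Each $\Gamma_\mu$ is symmetric with range in $S$. The matrix $\Gamma_0$ dominates the Gramian over $[a,a+\sigma]$, which is independent of $a$ and positive definite on $S$. Since $\Psi\Psi^\top$ is Lipschitz and $\omega_\mu\ge0$ has mean one on each cell, $|\Gamma_\mu-\Gamma_0|\le\cC h$ uniformly in $\mu$. So, for small $h$, the matrix $\Gamma_\mu$ has a uniformly bounded inverse on $S$. Extend this inverse by zero on $S^\perp$, and take $F=-\omega_\mu\Psi^\top\Gamma_\mu^{-1}$.
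\end{proof}

For $\lambda\ge1$, define numbers $s_i=s_i(\lambda)$ by
\[
s_0=0,\qquad s_{i+1}=s_i+\lambda\e^{s_i}.
\]
For $i\ge1$ we have $s_i\ge\lambda$, so $s_{i+1}\le2s_i\e^{s_i}\le\e^{2s_i}$. Also $\ell_1(\e^s)\le2s$ for $s\ge1$. By \eqref{ell}, it follows that $\ell_{i+1}(\e^{s_{i+1}})\le\ell_i(\e^{3s_i})\le3\ell_i(\e^{s_i})$. Since $s_1=\lambda$, we obtain
\begin{equation}\label{tower}
\ell_k(\e^{s_k})\le3^k\lambda,\qquad k\ge1.
\end{equation}

\begin{lemma}\label{lem:plan}
Fix $\sigma>0$. For all sufficiently small $h$ and every grid interval $[a,b]$ of length at least $\sigma$, the following hold.
\begin{enumerate}
\item[\rm(i)] For every $\lambda\ge1$, some plan with $V$-valued $Z$ leads from $X(a)=p$ to $X(b)=0$ and satisfies
\[
\|Z\|^2+\|w\|^2\le\cC\e^{s_\kappa},\qquad\cL(Z)\le\cC\kappa h/\lambda.
\]
\item[\rm(ii)] For every centered, $V$-valued, square-integrable, $\cF_a$-measurable $\xi$, some plan leads from $X(a)=\xi$ to $X(b)=0$ and satisfies $\|Z\|^2+\|w\|^2\le\cC\,\E|\xi|^2$.
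\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: A single move.} A \emph{move} is a pair of subspaces $Y\subseteq S\subseteq V$ with $\BA S\subseteq S$. It is \emph{free} if $Y\subseteq\Lambda$, and \emph{costly} otherwise. Put
\[
S^+=S+\inv\BA{\Ran\BL+\BK Y}.
\]
Let $[\alpha,\beta]$ be a grid interval whose length is bounded below by a fixed constant. Let $\xi=X(\alpha)$ be either
\begin{enumerate}
\item[(a)] centered and $S^+$-valued, or
\item[(b)] deterministic and in $\inv{\wh\BA}{\Ran\wh\BL+\wh\BK Y}$.
\end{enumerate}
We claim that, for every $\mu\in\{0\}\cup[1,\infty)$, there is a plan on $[\alpha,\beta]$ such that $Z$ is $Y$-valued, $X(\beta)$ is centered and $S$-valued, and
\begin{equation}\label{move}
\begin{gathered}
\E|X(\beta)|^2+\|Z\|^2+\|w\|^2\le\cC\e^\mu\,\E|\xi|^2,\\
\cL(Z)\le\cC\frac h\mu\,\E|\xi|^2\ \text{ if }\mu\ge1,\qquad\cL(Z)=0\ \text{ if the move is free}.
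\end{gathered}
\end{equation}

Let $\Pi=I-Q_Y$. In case (a), use fixed linear maps to write $\xi=\xi'+\xi''$ with $\xi'\in\inv\BA{\Ran\BL+\BK Y}$ and $\xi''\in S$. Both parts are centered. Apply Lemma \ref{lem:gram} with $M=\BA$ and $H=(\BL,\BK\Pi)$, and let $F_1,F_2$ be the corresponding row blocks of $F$. Take $w=F_1\xi'$ and $Z=\Pi F_2\xi'$. This plan is $\cF_\alpha$-measurable and centered. Hence $\bar X\equiv0$, and
\begin{equation}\label{end}
X(\beta)=\e^{(\beta-\alpha)\BA}\xi''+\int_\alpha^\beta\e^{(\beta-t)\BA}Z\rd W.
\end{equation}
In case (b), use $M=\wh\BA$, $H=(\wh\BL,\wh\BK\Pi)$, $\xi'=\xi$ and $\xi''=0$. The plan is then deterministic, $\bar X(\beta)=0$, and \eqref{end} holds again. In both cases the right-hand side of \eqref{end} is centered and lies in $S$, and $|Z|+|w|\le\cC\omega_\mu|\xi|$. So \eqref{move} follows from \eqref{weights} and $Q_VC\Lambda=\{0\}$.

{\bf Step 2: Chains of moves.} We claim that $G_{j+1}$ is obtained from $G_j$ by finitely many operations $S\mapsto S^+$, of which at most one is costly, and none if $j=0$.

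Start with the move $Y=S=G_j$, which is free if $j=0$. Continue with the free moves $Y=S\cap\Lambda$ until $S$ stops growing. By induction, every $Y$ used lies in $G_{j+1}\cap Y_j$ and every $S$ lies in $G_{j+1}$. The final $S$ is $\BA$-invariant and contains $\Ran\BL$, $\BK G_j$ and $\BK(S\cap\Lambda)$. Since $G_j\subseteq S$,
\begin{equation}\label{modular}
S\cap Y_j=S\cap(G_j+\Lambda)=G_j+(S\cap\Lambda).
\end{equation}
Thus $\BK(S\cap Y_j)\subseteq S$, and $S=G_{j+1}$ by minimality. This proves the claim.

Performing these moves in reverse order, as in case (a), steers any centered $G_j$-valued state to zero. For $j\ge1$, at most $j-1$ of the moves are costly.

{\bf Step 3: Choice of the weights.} Consider a fixed sequence of moves that steers $\xi$ to zero, at most $k$ of them costly. Perform them on consecutive grid subintervals of $[a,b]$ of comparable lengths. Use $\mu=0$ for the free moves, and $\mu=\lambda\e^{s_i}$ for the $(i+1)$-st costly move.

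By \eqref{move} and induction, the second moment of the state before the $(i+1)$-st costly move is at most $\cC\e^{s_i}\E|\xi|^2$. That move therefore contributes at most $\cC h\lambda^{-1}\E|\xi|^2$ to $\cL(Z)$. The whole plan satisfies
\begin{equation}\label{chain}
\|Z\|^2+\|w\|^2\le\cC\e^{s_k}\E|\xi|^2,\qquad\cL(Z)\le\cC kh\lambda^{-1}\E|\xi|^2.
\end{equation}
Since $V=G_j$ for some $j$, taking $\lambda=1$ proves (ii).

For (i), apply \eqref{modular} with $j=\kappa$ and $S=G_{\kappa+1}$. As $p\in\wh\cG(Y_\kappa)$, we may write $p=p'+p''$, where
\[
p'\in\inv{\wh\BA}{\Ran\wh\BL+\wh\BK G_\kappa},\qquad
p''\in\inv{\wh\BA}{\Ran\wh\BL+\wh\BK(G_{\kappa+1}\cap\Lambda)}.
\]
For $p'$, use case (b) with $Y=S=G_\kappa$, and then descend from $G_\kappa$ by Step 2. If $\kappa=0$, this first move is free and already ends at zero. For $p''$, use case (b) with the free move $Y=G_{\kappa+1}\cap\Lambda$, $S=G_{\kappa+1}$, and then descend from $G_{\kappa+1}$. Each sequence has at most $\kappa$ costly moves. By linearity and \eqref{chain}, the sum of the two plans satisfies (i).
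\end{proof}

\subsection{Sharpness of the lower bound}

\begin{theorem}\label{thm:upper}
Suppose that {\rm(H)} holds. There are $N_0,R_0\ge1$ and $\cC>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] If $\kappa\ge1$, then
\begin{equation}\label{upper}
\cE(N,R)\le\frac{\cC}{N\,\ell_\kappa(R)}+\frac{\cC R}{N^2}\qquad\text{for }N\ge N_0,\ R\ge R_0.
\end{equation}
The last term can be omitted if $\Lambda=\{0\}$. For general $\Lambda$ and any $q\in\mathbb N$, it can be omitted in the range $R\le N^q$, with $\cC$ then depending on $q$.
\item[\rm(ii)] If $\kappa=0$, then $\cE(N,R_0)\le\cC N^{-2}$ for $N\ge N_0$.
\item[\rm(iii)] If $V=\R^n$, then $\cE(N,R_0)=O(N^{-q})$ as $N\to\infty$, for every $q\in\mathbb N$. This applies whenever $\bar A,\bar B,\bar C,\bar D$ all vanish.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{rem:zero}, take $x_0=p$ and $x_T=0$. Let $N$ be large, let $\lambda\ge1$, and put $b=t_{\lfloor N/2\rfloor}$.

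{\bf Step 1: Steering and correction.} On $[0,b]$, realize the plan of Lemma \ref{lem:plan}(i) by Lemma \ref{lem:real}. This uses energy at most $\cC\e^{s_\kappa}$. The state $\xi=x(b)$ is centered, and
\[
\E|\xi|^2\le\cC h\e^{s_\kappa},\qquad\E|Q_V\xi|^2\le\cC\big(\kappa h/\lambda+h^2\e^{s_\kappa}\big).
\]
On $[b,T]$, take the plan of Lemma \ref{lem:plan}(ii) for $\xi-Q_V\xi$. By linearity, its planned state from $\xi$ ends at $\e^{(T-b)\BA}Q_V\xi$. Realizing it uses energy at most $\cC\,\E|\xi|^2$, and adds an error whose second moment is at most $\cC h\,\E|\xi|^2$. Altogether, for some constant $\cC_1\ge1$,
\begin{equation}\label{total}
\|u\|^2\le\cC_1\e^{s_\kappa},\qquad\E|x(T)|^2\le\cC\big(\kappa h/\lambda+h^2\e^{s_\kappa}\big).
\end{equation}
Since $s_0=0$, this proves (ii).

{\bf Step 2: Proof of (i).} For $\kappa\ge1$, the function $s_\kappa(\lambda)$ is continuous and tends to infinity. So, for $R\ge\cC_1\e^{s_\kappa(1)}$, we can choose $\lambda\ge1$ with $\cC_1\e^{s_\kappa(\lambda)}=R$. By \eqref{ell} and \eqref{tower}, $\ell_\kappa(R)\le\cC\lambda$. Now \eqref{upper} follows from \eqref{total}.

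If $\Lambda=\{0\}$, then $|y|\le\cC|Q_VCy|$ for $y\in V$. Realize the plan of Lemma \ref{lem:plan}(i) on all of $[0,T]$. Its energy is at most $\cC\e^{s_\kappa}$, and \eqref{real2} gives $\E|x(T)|^2\le\cC\cL(Z)\le\cC h/\lambda$. Choosing $\lambda$ as before yields \eqref{upper} without the last term.

For general $\Lambda$, take $N_0\ge R_0^2$, let $R_0\le R\le N^q$, and put $R'=\min\{R,\sqrt N\}$. Then $R\le(R')^{2q}$, so $\ell_\kappa(R)\le2q\,\ell_\kappa(R')$. Also $R'\ell_\kappa(R')\le\cC N$. Applying \eqref{upper} with $R'$ gives
\[
\cE(N,R)\le\cE(N,R')\le\frac{\cC}{N\ell_\kappa(R')}\le\frac{2q\,\cC}{N\ell_\kappa(R)}.
\]

{\bf Step 3: Proof of (iii).} Here $\kappa=0$ by Lemma \ref{lem:index}. Keep the control of Step 1 on $[0,b]$, so that $x(b)$ is centered and $\E|x(b)|^2\le\cC h$. Divide $[b,T]$ into $q$ grid intervals of comparable lengths. On each of them, realize the plan of Lemma \ref{lem:plan}(ii) for the current state. The state stays centered. By \eqref{real2}, each interval multiplies its second moment by at most $\cC_qh$, where $\cC_q$ depends on $q$. The energy used on $[b,T]$ is $O(h)$, hence at most $1$ for large $N$. Thus $R_0$ can be chosen independently of $q$.
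\end{proof}

We now return to the minimal norm control $u^*$ that steers $x_0$ to $x_T$.

\begin{corollary}\label{cor}
Suppose that {\rm(H)} holds and $\kappa\ge1$. Then, for every fixed $R\ge\|u^*\|^2$, both
\[
\cE(N,R)\qquad\text{and}\qquad\inf\big\{\|u-u^*\|^2\ \big|\ u\text{ is $N$-sampled}\big\}
\]
have exact order $1/N$. Both orders are attained by $u_N(t)=\E[u^*(t)\mid\cF_{t_i}]$, $t\in[t_i,t_{i+1})$.
\end{corollary}

\begin{proof}
Since $x_T$ is deterministic, the backward equation in \cite[Corollary 4.8]{AGW} has a deterministic solution with zero martingale part. That corollary then gives $u^*(t)=F(t)\wt y(t)+g(t)$. Here $F,g$ are bounded and deterministic, and $y$ solves a linear MF-SDE with bounded deterministic coefficients and data. Hence $\E|\wt y(t)-\wt y(t_i)|^2\le\cC h$ on each cell, and $\|u_N-u^*\|^2\le\cC/N$. Jensen's inequality gives $\|u_N\|\le\|u^*\|$.

For every control $u$, stability of \eqref{sys} gives $\E|x(T)-x_T|^2\le\cC\|u-u^*\|^2$. This yields both upper bounds. The lower bound for $\cE$ is Theorem \ref{thm:lower}. For the other one we may assume $\|u-u^*\|\le1$, and apply that theorem with the energy bound $(1+\|u^*\|)^2$.
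\end{proof}

The first example shows that the bound $\kappa\le n/2$ cannot be improved. We write $\mathbf e_j$ for the coordinate vectors and $E_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$.

\begin{example}\label{ex:tower}
Let $1\le k\le n/2$, $m=n+1$, $x_0\ne0$ and $x_T=0$. Consider
\begin{align*}
\mathrm dx_1&=(\bar u_k+\wt u_{n+1})\rd t+u_1\rd W,\\
\mathrm dx_j&=(\bar x_{j-1}+\wt u_{j-1})\rd t+u_j\rd W,&&1<j\le k,\\
\mathrm dx_j&=\bar x_{j-1}\rd t+(\wt x_{j-k}+u_j)\rd W,&&k<j\le2k,\\
\mathrm dx_j&=\bar x_{j-1}\rd t+u_j\rd W,&&2k<j\le n.
\end{align*}
Here $D=\wh D=(I_n,0)$, $\BA=0$ and $\BL=\mathbf e_1$. Moreover $\BK\mathbf e_j=\mathbf e_{j+1}$ for $j<k$, and $\BK\mathbf e_j=0$ otherwise. Thus $V=E_k$. For the mean, $\wh\BL=0$, $\wh\BK=\mathbf e_1\mathbf e_k^\top$, and $\wh\BA$ is the shift $\mathbf e_j\mapsto\mathbf e_{j+1}$. So \eqref{kalman} holds, and the system is exactly controllable.

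Since $C\mathbf e_j=\mathbf e_{j+k}$ for $j\le k$, we have $\Lambda=\{0\}$ and $Y_j=G_j=E_j$ for $j\le k$. Hence $\wh\cG(Y_j)=\{0\}$ for $j<k$, while $\wh\cG(Y_k)=\R^n$. Therefore $\kappa=k$, and Theorems \ref{thm:lower} and \ref{thm:upper} give
\[
\frac c{N\ell_k(R)}\le\cE(N,R)\le\frac\cC{N\ell_k(R)}\qquad\text{for all }N\ge N_0,\ R\ge R_0.
\]
Solving for $R$ gives the tower of $k$ exponentials stated in the introduction.

If the terms $\wt x_{j-k}$ are deleted, the backward form \eqref{back} is unchanged, but $C=0$. Then $\Delta=0$ in Lemma \ref{lem:real}, so $\cE(N,R)=0$ for large $N$ and $R$. Thus no criterion based on \eqref{back} alone can detect the obstruction.
\end{example}

The second example shows that the exponent in Theorem \ref{thm:upper}(ii) is also optimal.

\begin{example}\label{ex:two}
Let $n=3$, $m=5$, $x_0=\mathbf e_1$ and $x_T=0$. Consider
\begin{align*}
\mathrm dx_1&=(\bar u_1+\wt u_4)\rd t+u_1\rd W,\\
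\mathrm dx_2&=(\bar x_1+\wt u_5)\rd t+(\wt x_1+u_2)\rd W,\\
\mathrm dx_3&=\bar x_2\rd t+(\wt x_2+u_3)\rd W.
\end{align*}
Here $\BA=\BK=0$, $V=E_2$, $\Lambda=E_1$ and $\wh\cG(\Lambda)=\R^3$. So (H) holds and $\kappa=0$.

Let $u$ be $N$-sampled with $\|u\|^2\le R$, and suppose that $\eps^2=\E|x(T)|^2\le1/4$. We have $\wt x_3(T)=\int_0^Tz_3\rd W$. Apply the argument for \eqref{orth} to $z_3$. Then apply it to $z_2$ with the factor $\theta(t)$, which is $\cF_{\tau_i}$-measurable on $\Omega_i$. Since $A=0$, this gives
\[
\eps^2\ge\E\int_0^Tz_3^2\rd t\ge\E\int_0^T\theta z_2^2\rd t\ge\frac12\,\E\int_0^T\theta^2u_1^2\rd t.
\]
On the other hand, $\bar x_1(T)=1+\int_0^T\bar u_1\rd t$, and $\int_0^T(\theta^2+\delta^2)^{-1}\rd t\le\pi N/(2\delta)$ for every $\delta>0$. Hence
\[
\frac14\le\E\Big[\Big(\int_0^T|u_1|\rd t\Big)^2\Big]\le\frac{\pi N}{2\delta}\,(2\eps^2+\delta^2R).
\]
Taking $\delta=1/(4\pi N(1+R))$ gives $\eps^2\ge1/(32\pi^2N^2(1+R))$. This bound also holds when $\eps^2>1/4$. Thus $\cE(N,R)$ has exact order $N^{-2}$ for each fixed $R\ge R_0$.
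\end{example}

\begin{remark}
Some cases are not settled here. For $\kappa=0$, we do not determine the exact order for each system. For $\kappa\ge1$ and $\Lambda\ne\{0\}$, the lower bound is shown to be sharp only when $R$ is at most polynomial in $N$. Random targets are not treated, nor are observation times triggered by continuous monitoring of the state.
\end{remark}

\end{document}
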